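# Optimal Certificates for Robust Federated Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated inference, a server combines the class probabilities of $n$ models, up to $f$ of which may be corrupted. Dhasade et al. (2025) bounded the robustness gap of the coordinate-wise trimmed mean by the probability that the margin is small compared with the dissimilarity $\sigma_x$ of the models. We replace this bound by an optimal one. Trimming the differences between classes gives a linear-time aggregator whose gap *equals* the probability that deleting $2f$ clients can change the clean prediction. No aggregator that respects unanimity admits a smaller bound that is monotone in the dissimilarity. In particular, the optimal margin threshold is $\min\{2\sqrt{2f/(n-2f)}\,\sigma_x,\ 2f/n\}$. We also remove the assumption $f<n/2$, by finding the exact threshold for returning a list of $L$ labels. For DeepSet oracles with $p$ features, the exact threshold on a Mahalanobis margin is $\sqrt{2f/(n-2f)}$, whatever $p$ is. If $f\le n/4$ and the server may evaluate the network only $q$ times, the optimal squared threshold has order $\frac fn+\frac{\min\{p,n\}}{n(q^{1/f}-1)}$.

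## 1 Introduction

Federated inference lets a server answer a query by pooling the predictions of models that remain with their owners. The server cannot inspect these models, so some answers may be faulty or malicious. Dhasade et al. (2025) measure the damage by the *robustness gap*: the probability that $f$ corrupted clients out of $n$ can move the prediction away from the one made on clean answers. Their main theorem concerns the coordinate-wise trimmed mean (CWTM). If $f<n/2$ and the clean average $\bar h(x)$ almost surely has a unique largest coordinate, then

$$
\mathrm{Gap}(\mathrm{CWTM})\le \mathbb P\big[\mathrm{margin}(\bar h(x))<C_0\,\sigma_x\big],\qquad C_0=2\Big(\sqrt{\tfrac{\kappa n}{n-f}}+\sqrt{\tfrac f{n-f}}\Big). \tag{1}
$$

Here $\sigma_x$ measures the dissimilarity of the models, and $\kappa=\frac{6f}{n-2f}(1+\frac f{n-2f})$. A second theorem extends (1) to DeepSet aggregators.

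Both theorems first estimate an average and then classify the estimate. They come without lower bounds, which leaves open whether the constant, the measure of dissimilarity and the aggregator are the right ones. We show that all three can be improved, and we prove matching lower bounds.

### 1.1 Main Contributions

**The exact gap of a better aggregator.** We introduce the *pairwise trimmed mean* (PTM), which runs in time $O(nK)$ for $K$ classes, and compute its gap exactly (Theorem 1). PTM is robust on every input on which CWTM or plain averaging is robust. Its gap can be $0$ while both of theirs are $1$. The theorem also lowers $C_0$ to $2\sqrt{2f/(n-2f)}$, for CWTM as well as PTM. This gains a factor of at least $2.43$, and the gain is unbounded as $f/n\to1/2$ (see Table 1).

**Optimality for all measures of dissimilarity.** Among aggregators that respect unanimity, the gap of PTM is the smallest possible bound that does not increase when clients are made more alike. The margin threshold cannot be lowered by any aggregator at all (Theorem 2).

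**Any number of corruptions.** For every $f<n$ and $L<K$, we find the exact threshold above which a list of $L$ labels can be guaranteed to contain the clean prediction (Theorem 3).

**Non-linear oracles.** The constant $\sqrt{2f/(n-2f)}$ certifies every DeepSet oracle, with no regularity assumption and no dependence on the dimension (Theorem 4). For $f\le n/4$, we determine the optimal threshold up to universal constants for every budget of network evaluations (Theorem 5).

| $(n,f)$ | Threshold in (1) | Optimal threshold |
|---|---|---|
| $(10,3)$ | $8.02\,\sigma_x$ | $\min\{2.45\,\sigma_x,\ 0.60\}$ |
| $(17,4)$ | $5.60\,\sigma_x$ | $\min\{1.89\,\sigma_x,\ 0.47\}$ |
| $(25,5)$ | $4.65\,\sigma_x$ | $\min\{1.63\,\sigma_x,\ 0.40\}$ |

*Table 1: Margin thresholds, rounded, for the system sizes in the experiments of Dhasade et al. (2025).*

### 1.2 Related Work

**Robust federated inference.** To our knowledge, the two theorems of Dhasade et al. (2025) are still the best available bounds on the robustness gap. Liu et al. (2022) certify collaborative inference by purifying features, and Cao et al. (2022) certify majority votes of models trained on groups of clients. Dubey et al. (2026) build conformal prediction sets by enumerating the possible honest groups. They use calibration data and prescribe the coverage, whereas our lists have a prescribed size.

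**Robust averaging.** The coefficient $\kappa$ is due to Allouah et al. (2023), who also show that it is at least $f/(n-2f)$ for every rule; see Bareilles et al. (2026) for later work. Even this value, inserted in (1), gives a larger constant than ours. Chen and Cherapanamjeri (2023) show that estimating a mean in Mahalanobis norm costs the square root of the dimension. Theorem 4 avoids this cost because only a label is required. PTM borrows the principle of comparing candidates two at a time by a robust scalar test from tournament estimators (Lugosi and Mendelson, 2020).

**Redundancy and list decoding.** Our stability condition is the classification analogue of the $2f$-redundancy of Gupta and Vaidya (2020), who prove it necessary and sufficient for exact fault-tolerant optimization. The idea of intersecting plausible honest sets is taken from that line of work and from Steinhardt et al. (2018). Lists under a corrupted majority were studied by Charikar et al. (2017). What we add is a linear-time rule, its exact gap, the sharp thresholds and the evaluation cost.

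**Black-box evaluation.** Linder et al. (2025) and Steinke and Steinke (2025) bound the number of data subsets on which a black-box function must be evaluated to release its value privately. Theorem 5 is in the same spirit, but its queries are arbitrary points of a feature space, and the dimension of that space enters the answer.

## 2 Problem of Certifying Federated Inference

We use the model of Dhasade et al. (2025). Let $K\ge2$ and $1\le f<n$. Client $i$ holds a map $h_i$ from the input space to the probability simplex $\Delta^K$. We call $\mathbf h=(h_1,\dots,h_n)$ an *ensemble* and $\mathbf h(x)$ a *profile*. The server receives some $\mathbf z\in\Gamma_f(x)$, the set of tuples in $(\Delta^K)^n$ that differ from $\mathbf h(x)$ in at most $f$ positions. We write $[w]_k$ for a coordinate, $e_k$ for a basis vector, $\bar v_S$ for the average of $(v_i)_{i\in S}$, and $\bar v=\bar v_{[n]}$. Ties in $\operatorname{argmax}$ go to the smallest index.

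The clean prediction is made by the *oracular aggregator*

$$
\hat y_{\mathrm o}=g(\bar v),\qquad v_i=\rho(h_i(x))\in\mathbb R^p,\qquad g(w)=\operatorname{argmax}_k[\mu(w)]_k .
$$

This is a DeepSet with feature map $\rho$ and head $\mu$. Averaging is the case where both maps are the identity. An aggregator $\psi$ is *robust at* $\mathbf h(x)$ if $\psi(\mathbf z)=\hat y_{\mathrm o}$ for all $\mathbf z\in\Gamma_f(x)$. Its robustness gap is

$$
\mathrm{Gap}(\psi)=\mathrm{Gap}(\psi;\mathbf h)=\mathbb P_x\big[\psi\text{ is not robust at }\mathbf h(x)\big].
$$

The risk of $\psi$ under attack is at most the clean risk of the oracle plus this gap (Dhasade et al., 2025, Lemma 1).

**Definition 1 (Stability).** For $0\le t<n$, a profile is *$t$-stable* if $g(\bar v_S)=g(\bar v)$ for every $S\subseteq[n]$ with $|S|\ge n-t$.

**Margins.** The margin of a vector is its largest coordinate minus its second largest, counted with multiplicity. The dissimilarity in (1) is $\sigma_x^2=\max_k\frac1n\sum_i([h_i(x)]_k-[\bar h(x)]_k)^2$. We also use a finer quantity. Let $\Sigma_x=\frac1n\sum_i(v_i-\bar v)(v_i-\bar v)^\top$, and consider the ellipsoid

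$$
E_c=\{\bar v+\Sigma_x^{1/2}a:\|a\|\le c\}=\big\{w:\langle a,w-\bar v\rangle\le c\sqrt{a^\top\Sigma_xa}\ \text{ for all }a\big\}.
$$

The *standardized margin* $\Lambda_x=\sup\{c\ge0: g\text{ is constant on }E_c\}$ is the Mahalanobis distance from $\bar v$ to the decision boundary. Throughout, we set

$$
c_t=\sqrt{t/(n-t)},\qquad c_n=\infty .
$$

For averaging and $l\ne\hat y_{\mathrm o}$, let $\delta_l$ and $s_l$ be the mean and standard deviation of the $n$ differences $[h_i(x)]_{\hat y_{\mathrm o}}-[h_i(x)]_l$. The following lemma is proved in Appendix A.

**Lemma 1.** *If $t<n$ and $|S|\ge n-t$, then $\bar v_S\in E_{c_t}$. Hence $\Lambda_x>c_t$ implies $t$-stability. For averaging, $\Lambda_x=\min_{l:s_l>0}\delta_l/s_l$, with $\min\emptyset=\infty$. Moreover $\delta_l\ge\mathrm{margin}(\bar h(x))$ and $s_l\le2\sigma_x$.*

## 3 Averaging as oracular aggregator

Assume first that $f<n/2$. The trimmed mean $\mathrm{TM}$ of $n$ numbers discards the $f$ largest and the $f$ smallest and averages the rest. The aggregator CWTM applies $\mathrm{TM}$ to each class and takes the argmax. We write AVG for the argmax of the plain average. Because CWTM may discard different clients for different classes, it can fail even when all clients agree on the label.

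**Counter example.** Take distinct $a_1,\dots,a_n\in[1/3,2/5]$ and let $h_i=(a_i+\varepsilon,\ a_i,\ 1-2a_i-\varepsilon)$. Every client ranks class 1 first, so the profile is $2f$-stable. Let $f$ clients report $e_2$. CWTM scores class 1 by $\varepsilon$ plus the average of the $n-2f$ *smallest* remaining $a_i$. It scores class 2 by the average of the $n-2f$ *largest*. For small $\varepsilon>0$ it prefers class 2, and so does AVG.

**Pairwise trimmed mean.** The remedy is to subtract before trimming. Define

$$
T_{kl}(\mathbf z)=\mathrm{TM}\big([z_1]_k-[z_1]_l,\ \dots,\ [z_n]_k-[z_n]_l\big).
$$

PTM starts with $k=1$. For $l=2,\dots,K$, it replaces $k$ by $l$ if $T_{lk}(\mathbf z)>0$. It returns the final $k$. With linear-time selection, this takes $O(nK)$ operations.

**Theorem 1.** *Let $f<n/2$. For every ensemble and every input distribution,*

$$
\begin{aligned}
\mathrm{Gap}(\mathrm{PTM})&=\mathbb P\big[\mathbf h(x)\text{ is not }2f\text{-stable}\big]\\
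&\le\mathbb P\big[\exists\, l\ne\hat y_{\mathrm o}:\ \delta_l\le\min\{c_{2f}\,s_l,\ 2f/n\}\big]\\
&\le\mathbb P\Big[\mathrm{margin}(\bar h(x))\le\min\Big\{2\sqrt{\tfrac{2f}{n-2f}}\;\sigma_x,\ \tfrac{2f}n\Big\}\Big].
\end{aligned}
$$

*The last bound also holds for CWTM. Furthermore, PTM is robust at every profile at which CWTM or AVG is robust.*

The proof is in Appendix B. To compare with (1), put $t=1-2f/n$. Then $C_0/(2c_{2f})=\sqrt{3/t}+\sqrt{t/(1+t)}$. On $(0,1]$ this ratio decreases from $\infty$ to $\sqrt3+1/\sqrt2>2.43$.

**Optimality.** One might hope to do better with another aggregator and another measure of dissimilarity. We use two notions to rule this out.

An aggregator is *unanimous* if it returns $\operatorname{argmax}w$ whenever at least $n-f$ reports equal $w$. Every $(f,\kappa)$-robust averaging rule followed by an argmax is unanimous.

An ensemble $\mathbf h'$ is a *mixing* of $\mathbf h$ if $h_i'(x)=\sum_jW_{ij}(x)h_j(x)$ for doubly stochastic matrices $W(x)$. Mixing preserves $\bar h$. By Jensen's inequality, it does not increase $\frac1n\sum_i\varphi(h_i-\bar h)$ for any convex $\varphi$. In particular it does not increase $\sigma_x$.

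**Theorem 2.** *Let $f<n/2$.*

*(a) For every ensemble and every input distribution,*

$$
\min_{\psi\text{ unanimous}}\ \ \sup_{\mathbf h'\text{ mixing of }\mathbf h}\ \mathrm{Gap}(\psi;\mathbf h')=\mathrm{Gap}(\mathrm{PTM};\mathbf h),
$$

*and PTM attains the minimum.*

*(b) If an aggregator is robust at a profile at which PTM is not, then it fails to be robust at some profile at which PTM is.*

*(c) There are an ensemble and a distribution with $\mathrm{margin}(\bar h(x))=2c_{2f}\sigma_x=2f/n$ for all $x$, on which every aggregator has gap at least $1/2$.*

The proof is in Appendix C. To read (a), let $\Phi(\mathbf h)$ be any upper bound on the gap of a unanimous aggregator, and suppose that mixing does not increase $\Phi$. The bound (1) is one example. Then $\Phi(\mathbf h)\ge\mathrm{Gap}(\mathrm{PTM};\mathbf h)$ for *every* $\mathbf h$. Part (c) shows that neither term of the threshold in Theorem 1 can be lowered.

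**Beyond an honest majority.** Now let $f<n$ be arbitrary. An *$L$-list aggregator* returns at most $L$ labels. It is robust at a profile if its list contains $\hat y_{\mathrm o}$ under every corruption. Define

$$
\tau=\max_{B_1,\dots,B_{L+1}}\ \min_{k\ne l}\ |B_k\cup B_l|,
$$

where the $B_k$ range over the $f$-element subsets of $[n]$.

**Theorem 3.** *Let $f<n$ and $1\le L<K$. Then $\tau<n$ if and only if $f<Ln/(L+1)$. In that case some $L$-list aggregator satisfies*

$$
\mathrm{Gap}\le\mathbb P[\Lambda_x\le c_\tau]\le\mathbb P\big[\mathrm{margin}(\bar h(x))\le2c_\tau\sigma_x\big].
$$

*In all cases, there are an ensemble and a distribution with $\Lambda_x\ge c_\tau$ for all $x$, on which every $L$-list aggregator has gap at least $1/(L+1)$.*

The proof is in Appendix D, and its aggregator enumerates subsets of clients. The theorem says that $c_\tau$ is the exact threshold on $\Lambda_x$. For $L=1$ and $f<n/2$, we recover $\tau=2f$. If the honest fraction is $\alpha=1-f/n$ and $L\ge2/\alpha$, the proof gives $c_\tau\le\sqrt2/\alpha$, independently of $K$.

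## 4 DeepSet as oracular aggregator

Now let $\rho$ and $\mu$ be arbitrary, and write $u_i=\rho(z_i)$ for the reported features. Dhasade et al. (2025) apply $g$ to a robust average of the $u_i$. No deterministic averaging rule that ignores the head can reach the threshold $c_{2f}$ when $p\ge2$, as the following variant of a construction of Chen and Cherapanamjeri (2023) shows. Here and in Appendix F we specify features directly. Each construction uses finitely many feature vectors, so a piecewise linear $\rho$ realizes it.

**Counter example.** Let $a_0,\dots,a_p\in\mathbb R^p$ sum to zero and satisfy $\langle a_i,a_j\rangle=-1$ for $i\neq j$. Split $t=\min\{n,(p+1)f\}$ clients into $p+1$ blocks of size at most $f$. Block $j$ reports $a_j$, and the other clients report $0$. Whatever point $w^*$ the rule returns, $\langle a_j,w^*\rangle\ge0$ for some $j$.

Let $g(w)=2$ if $\langle a_j,w\rangle<0$, and $g(w)=1$ otherwise. Let the true features of block $j$ be another of the vectors $a_i$. Then $-\langle a_j,v_i\rangle$ equals $1$ for $t$ clients and $0$ for the others. Hence $\hat y_{\mathrm o}=2$ and $\Lambda_x=c_t$, but $g(w^*)=1$. For $n=17$, $f=4$ and $p\ge4$, this error occurs with $\Lambda_x=\infty$.

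**Elimination aggregator.** We evaluate the head several times instead. The procedure takes a finite set $\mathcal C$ of candidates and a symmetric map $\mathrm{lab}:\mathcal C^2\to[K]$.

> **Algorithm 1 (Elimination).**
> 1. Give each candidate $C$ the label $\mathrm{lab}(C,C)$.
> 2. While two remaining candidates $C,C'$ have different labels, compute $\mathrm{lab}(C,C')$. Delete one of the two whose label differs from it.
> 3. Return the label shared by the remaining candidates.

The aggregator ELIM runs Algorithm 1 on the $(n-f)$-element subsets of $[n]$, with $\mathrm{lab}(H,H')=g(\bar u_{H\cap H'})$.

**Theorem 4.** *Let $f<n/2$. For all $\rho$ and $\mu$, ELIM evaluates $\mu$ fewer than $2\binom nf$ times, and*

$$
\mathrm{Gap}(\mathrm{ELIM})\le\mathbb P\big[\mathbf h(x)\text{ is not }2f\text{-stable}\big]\le\mathbb P[\Lambda_x\le c_{2f}].
$$

*If each coordinate of $\mu$ is $L_\mu$-Lipschitz, the right side is at most*

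$$
\mathbb P\big[\mathrm{margin}(\mu(\bar v))\le2c_{2f}L_\mu\|\Sigma_x\|_{\mathrm{op}}^{1/2}\big].
$$

The proof is in Appendix E. The constant $c_{2f}$ is optimal, by Theorem 3 with $L=1$.

The DeepSet threshold of Dhasade et al. (2025) is $\sqrt2\,C_0L_\mu L_\rho\min\{1,\sqrt K\sigma_x\}$. We read $L_\rho$ as the Euclidean Lipschitz constant of $\rho$. (With a coordinate-wise constant, duplicating features would send $L_\mu$ to zero without changing any prediction.) We have

$$
\|\Sigma_x\|_{\mathrm{op}}\le\operatorname{tr}\Sigma_x=\tfrac1{2n^2}\textstyle\sum_{i,j}\|v_i-v_j\|^2\le L_\rho^2\min\{1,K\sigma_x^2\}.
$$

So Theorem 4 gains a factor of at least $3.44$, and it also replaces a trace by an operator norm.

**The cost of a certificate.** ELIM needs at most $4759$ evaluations for $(n,f)=(17,4)$, but its cost is exponential in general. We therefore consider randomized aggregators that access $\mu$ only by evaluating it at $q$ adaptively chosen points of $\mathbb R^p$. The corruption is fixed before the server draws its randomness.

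Such an aggregator *achieves threshold $c$* if it returns $g(\bar v)$ with probability at least $2/3$, for every head, all features with $\Lambda_x>c$, and every corruption of at most $f$ features. Repetition and a majority vote reduce the error probability to $\delta$, at a cost factor of $O(\log(1/\delta))$. Let $c^*(q)$ be the infimum of the achievable thresholds.

**Theorem 5.** *Let $f\le n/4$ and $d=\min\{p,n\}$. For every integer $q\ge2$,*

$$
c^*(q)^2=\Theta\Big(\frac fn+\frac{d}{n\,(q^{1/f}-1)}\Big),
$$

*with universal constants. The upper bound is attained in time polynomial in $n$, $p$, $K$ and $q$. The lower bound holds even for heads with $1$-Lipschitz coordinates.*

The proof is in Appendix F. For $q\le2^f$ the rate is $\frac fn(1+d/\log q)$. The optimal order $f/n$ is reached at $q=\lceil(1+d/f)^f\rceil\le\lceil e^p\rceil$, however many clients there are. In contrast, if $p\ge n$ and $f=\lfloor n/4\rfloor$, a constant threshold needs $2^{\Omega(n)}$ evaluations. The efficiency of PTM thus relies on the structure of the averaging oracle.

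## 5 Conclusion

We gave a linear-time aggregator with an exact and optimal robustness gap for the averaging oracle. We extended the sharp threshold to lists and to non-linear oracles, and determined the evaluation cost in the non-linear case. These results concern agreement with the oracle, and we have not tested them experimentally. It remains open whether the exact list threshold can be reached in polynomial time, and how $c^*(q)$ behaves as $f/n\to1/2$.

## A Proof of Lemma 1

We omit $x$ when it is fixed. The first claim is a classical inequality (cf. Mallows and Richter, 1969). For any $a$, Cauchy–Schwarz gives

$$
\langle a,\bar v_S-\bar v\rangle=\sum_i\Big(\frac{\mathbf 1\{i\in S\}}{|S|}-\frac1n\Big)\langle a,v_i-\bar v\rangle\le\sqrt{\frac1{|S|}-\frac1n}\,\sqrt{n\,a^\top\Sigma a}\le c_t\sqrt{a^\top\Sigma a}.
$$

For averaging, the minimum of $[w]_{\hat y_{\mathrm o}}-[w]_l$ over $E_c$ is $\delta_l-cs_l$. If $s_l=0$, this difference is constant on $E_c$. This gives the formula for $\Lambda$. The bound on $\delta_l$ follows from the definition of the margin. The bound on $s_l$ is the triangle inequality for standard deviations. ∎

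We often use the equality case: a list of $t$ ones and $n-t$ zeros has ratio of mean to standard deviation equal to $c_t$.

## B Proof of Theorem 1

### B.1 Properties of the trimmed mean and the argmax

**Lemma 2.** *Let $a\in\mathbb R^n$, and let $S$ denote sets of size $n-2f$.*

*(i) If $a'$ differs from $a$ in at most $f$ entries, then $\min_S\bar a_S\le\mathrm{TM}(a')\le\max_S\bar a_S$.*

*(ii) If $f$ entries outside $S$ are at least $\max_{i\in S}a_i$, then $\mathrm{TM}(a)\ge\bar a_S$. If $f$ entries outside $S$ are at most $\min_{i\in S}a_i$, then $\mathrm{TM}(a)\le\bar a_S$.*

*Proof.* We have

$$
\mathrm{TM}(a)=\max_{|H|=n-f}\ \min_{S\subseteq H}\bar a_S .
$$

Indeed, the inner minimum averages the $n-2f$ smallest entries in $H$, and it is largest when $H$ holds the $n-f$ largest entries. For the lower bound in (i), apply this identity to $a'$ and choose $H$ on which $a'=a$. For the lower bound in (ii), let $H$ consist of $S$ and the $f$ given entries. The upper bounds follow from $\mathrm{TM}(-a)=-\mathrm{TM}(a)$. ∎

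Say that a number *favours $k$ over $l$* if it is positive, or if it is zero and $k<l$. Any larger number then also favours $k$ over $l$. We use two facts.

**(F1)** We have $\operatorname{argmax}w=k$ if and only if $[w]_k-[w]_l$ favours $k$ over $l$ for all $l\neq k$. So each decision region is convex. An average over more than $n-2f$ clients is a convex combination of averages over exactly $n-2f$ clients. Hence $2f$-stability need only be checked on sets of size $n-2f$.

**(F2)** If $T_{kl}(\mathbf z)$ favours $k$ over $l$ for all $l\ne k$, then PTM returns $k$. Indeed, $k$ displaces any earlier label. Since $T_{lk}=-T_{kl}$, no later label displaces it.

### B.2 The exact gap

Suppose that the profile is $2f$-stable, and let $k=\hat y_{\mathrm o}$ and $\mathbf z\in\Gamma_f$. For each $l\ne k$, Lemma 2(i) gives a set $S$ of size $n-2f$ with $T_{kl}(\mathbf z)\ge[\bar h_S]_k-[\bar h_S]_l$. By stability, the right side favours $k$ over $l$. By (F2), PTM returns $k$.

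Suppose instead that the profile is not $2f$-stable. By (F1), some $S$ of size $n-2f$ has $l:=\operatorname{argmax}\bar h_S\ne\hat y_{\mathrm o}$. Let $f$ clients outside $S$ report $e_l$, and call the resulting tuple $\mathbf z^S$. Fix $j\ne l$. The number $\gamma=[\bar h_S]_l-[\bar h_S]_j$ favours $l$ over $j$.

- **PTM.** The corrupted differences equal $1$, the largest possible value. By Lemma 2(ii), $T_{lj}(\mathbf z^S)\ge\gamma$.
- **CWTM.** By Lemma 2(ii), the score of $l$ is at least $[\bar h_S]_l$ and the score of $j$ is at most $[\bar h_S]_j$.
- **AVG.** The differences sum to at least $(n-2f)\gamma+f-f=(n-2f)\gamma$.

So all three aggregators return $l$. This proves the equality in the theorem, and also its last sentence.

### B.3 The margin bounds

Let $k=\hat y_{\mathrm o}$. If the profile is not $2f$-stable, then $[\bar h_S]_k-[\bar h_S]_l\le0$ for some $l\ne k$ and some $S$ of size $n-2f$. Lemma 1 gives $\delta_l\le c_{2f}s_l$. The $2f$ differences outside $S$ are at most $1$, so $n\delta_l\le2f$. This proves the first inequality. The second follows from $\delta_l\ge\mathrm{margin}(\bar h)$ and $s_l\le2\sigma_x$.

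If CWTM is not robust, Lemma 2(i) gives $l\ne k$ and sets $S,S'$ of size $n-2f$ with $[\bar h_S]_k\le[\bar h_{S'}]_l$. Lemma 1, applied to each side, gives $\delta_l\le2c_{2f}\sigma_x$. Also

$$
n[\bar h]_k-2f\le(n-2f)[\bar h_S]_k\le(n-2f)[\bar h_{S'}]_l\le n[\bar h]_l,
$$

so $\delta_l\le2f/n$. ∎

## C Proof of Theorem 2

**(a)** Constant profiles are $2f$-stable, so PTM is unanimous.

Mixing preserves $2f$-stability. To see this, let $|S|=n-2f$. Then $\bar h'_S=\sum_j\omega_jh_j$, where the weights $\omega_j=|S|^{-1}\sum_{i\in S}W_{ij}$ lie in $[0,1/(n-2f)]$ and sum to one. The vertices of this polytope of weights are the uniform weights on sets of size $n-2f$. Hence (F1) gives $\operatorname{argmax}\bar h'_S=\hat y_{\mathrm o}$. By Theorem 1, $\mathrm{Gap}(\mathrm{PTM};\mathbf h')\le\mathrm{Gap}(\mathrm{PTM};\mathbf h)$.

Conversely, let $\psi$ be unanimous. For each $x$ with an unstable profile, take the first set $S$, in a fixed order, with $|S|=n-2f$ and $\operatorname{argmax}\bar h_S\ne\hat y_{\mathrm o}$. Replace $h_i(x)$ by $\bar h_S(x)$ for all $i\in S$. This defines a mixing $\mathbf h'$. If $f$ further clients report $\bar h_S(x)$, unanimity forces $\psi$ to return a label other than $\hat y_{\mathrm o}$. Hence $\mathrm{Gap}(\psi;\mathbf h')\ge\mathrm{Gap}(\mathrm{PTM};\mathbf h)$.

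**(b)** Suppose that $\psi$ is robust at an unstable profile. Take $S$, $l$ and $\mathbf z^S$ as in Appendix B.2, so that $\psi(\mathbf z^S)\ne l$. Consider the profile that equals $h_i$ on $S$ and $e_l$ elsewhere. For each $j\ne l$, the difference between coordinates $l$ and $j$ takes the maximal value $1$ outside $S$. Its average over any $n-2f$ clients is therefore at least its average over $S$. So this profile is $2f$-stable with label $l$, and PTM is robust at it. It differs from $\mathbf z^S$ in at most $f$ positions, so $\psi$ is not robust at it.

**(c)** Let $x$ be uniform on $\{1,2\}$. The first $2f$ clients output $e_x$, and the others output $(e_1+e_2)/2$. Then $\hat y_{\mathrm o}=x$, the margin is $2f/n$, and $\sigma_x=\sqrt{2f(n-2f)}/(2n)$. Hence $2c_{2f}\sigma_x=2f/n$.

Consider the tuple consisting of $f$ copies of $e_1$, then $f$ copies of $e_2$, then $n-2f$ copies of $(e_1+e_2)/2$. It lies in $\Gamma_f(1)\cap\Gamma_f(2)$. Any answer to it is wrong for one of the two inputs. ∎

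## D Proof of Theorem 3

**The value of $\tau$.** Let $H_k=[n]\setminus B_k$. We have $\tau=n$ exactly when $H_1,\dots,H_{L+1}$ can be chosen pairwise disjoint, that is, when $(L+1)(n-f)\le n$. This proves the first claim.

For the estimate stated after the theorem, we use the counting argument of Johnson (1962). If client $i$ lies in $r_i$ of the sets $H_k$, convexity gives

$$
\sum_{k\ne l}|H_k\cap H_l|=\sum_ir_i(r_i-1)\ge n(L+1)\alpha\big((L+1)\alpha-1\big).
$$

Hence $n-\tau\ge n\alpha((L+1)\alpha-1)/L$. For $L\ge2/\alpha$ this is at least $n\alpha^2/2$, so $c_\tau\le\sqrt2/\alpha$.

**Upper bound.** Let $\tau<n$. List the label $k$ if there is a set $H$ of size $n-f$ such that $\operatorname{argmax}\bar z_S=k$ for every $S\subseteq H$ with $|S|\ge n-\tau$.

Suppose that $L+1$ labels were listed. By the definition of $\tau$, two of their witnessing sets would share at least $n-\tau\ge1$ clients. The average over those clients would then have two labels, which is impossible. So at most $L$ labels are listed.

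If the profile is $\tau$-stable, any $n-f$ honest clients witness $\hat y_{\mathrm o}$. Lemma 1 now gives both inequalities.

**Lower bound.** Choose $B_1,\dots,B_{L+1}$ attaining $\tau$, and set $B_l=[n]$ for $L+1<l\le K$. For $a\in\mathbb R^K$ with mean coordinate $\tilde a$, put $\pi(a)=(\mathbf 1+a-\tilde a\mathbf 1)/K$. This vector lies in $\Delta^K$ if the coordinates of $a$ differ by at most $1$.

Let $x$ be uniform on $[L+1]$, and define

$$
z_i=\pi\Big(-\sum_{l:\,i\in B_l}e_l\Big),\qquad h_i(x)=\begin{cases}\pi(e_x)&\text{if }i\in B_x,\\ z_i&\text{otherwise.}\end{cases}
$$

For every $l\ne x$,

$$
[h_i(x)]_x-[h_i(x)]_l=\tfrac1K\,\mathbf 1\{i\in B_x\cup B_l\}.
$$

Thus $\hat y_{\mathrm o}=x$ and $\Lambda_x=\min_{l\neq x}c_{|B_x\cup B_l|}\ge c_\tau$. The tuple $\mathbf z$ lies in $\Gamma_f(x)$ for all $L+1$ inputs, and its list omits at least one of their labels. ∎

## E Proof of Theorem 4

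**Lemma 3.** *Algorithm 1 evaluates $\mathrm{lab}$ at most $2|\mathcal C|-1$ times. If some candidate $C^*$ satisfies $\mathrm{lab}(C^*,C)=k$ for all $C\in\mathcal C$, the algorithm returns $k$.*

*Proof.* In step 2, at least one of the two labels differs from $\mathrm{lab}(C,C')$. So each iteration deletes exactly one candidate, and there are at most $|\mathcal C|-1$ iterations. The candidate $C^*$ has label $k$, and every comparison involving it returns $k$. It is therefore never deleted. ∎

Let $H^*$ be a set of $n-f$ honest clients. For every candidate $H$, the set $H^*\cap H$ is honest and has at least $n-2f$ elements. On a $2f$-stable profile we thus have $\mathrm{lab}(H^*,H)=\hat y_{\mathrm o}$ for all $H$. Lemmas 3 and 1 give the first display of the theorem.

On $E_c$, each coordinate of $\mu$ differs from its value at $\bar v$ by at most $cL_\mu\|\Sigma\|_{\mathrm{op}}^{1/2}$. If the margin exceeds $2c_{2f}L_\mu\|\Sigma\|_{\mathrm{op}}^{1/2}$, then $g$ is constant on $E_c$ for some $c>c_{2f}$. Hence $\Lambda>c_{2f}$. ∎

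## F Proof of Theorem 5

We write $\lesssim$ for an inequality up to a universal constant. The claimed rate has order $\frac fn(1+d/\log q)$ for $q\le2^f$, and order $(f+dq^{-1/f})/n$ for $q\ge2^f$.

### F.1 Upper bound for $q\le2^f$

We combine Algorithm 1 with the bucketing and symmetrization argument used for median-of-means estimators (see, e.g., Chen and Cherapanamjeri, 2023).

**The aggregator.** Put $s=\lfloor n/(4f)\rfloor\ge n/(8f)$. Let $b=\lfloor\log_2q\rfloor$ if this number is at least $100$, and let $b=1$ otherwise. Draw $b$ independent buckets, each consisting of $s$ clients sampled uniformly with replacement. Let $U_j$ be the average reported feature in bucket $j$. Run Algorithm 1 on the subsets of $[b]$ of size $b-\lfloor b/3\rfloor$, with $\mathrm{lab}(J,J')=g(\bar U_{J\cap J'})$. There are at most $2^{b-1}$ candidates, so at most $q$ evaluations are made.

**Few buckets are corrupted.** Each bucket contains a corrupted client with probability at most $sf/n\le1/4$. Hence more than $b/3$ buckets do so with probability at most $1/4$. This is immediate for $b=1$. For $b\ge100$, Hoeffding's inequality gives the bound $e^{-b/72}<1/4$.

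**The clean buckets are stable.** Write the average *true* feature in bucket $j$ as $\bar v+\Sigma^{1/2}X_j$, with $X_j$ in the range of $\Sigma$. The $X_j$ are independent and centred. Their covariance is $1/s$ times a projection of rank at most $d$. Let

$$
Z=\max_{J\subseteq[b]}\Big\|\sum_{j\in J}X_j\Big\|=\sup_{\|a\|\le1}\sum_j\langle a,X_j\rangle_+ .
$$

Let the $\epsilon_j$ be independent random signs. We use $\mathbb E\langle a,X_j\rangle_+\le s^{-1/2}$, symmetrization, and contraction for the $1$-Lipschitz map $t\mapsto t_+$ (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). They give

$$
\mathbb EZ\le\frac b{\sqrt s}+2\,\mathbb E\sup_{\|a\|\le1}\sum_j\epsilon_j\langle a,X_j\rangle_+\le\frac b{\sqrt s}+2\,\mathbb E\Big\|\sum_j\epsilon_jX_j\Big\|\le\frac{b+2\sqrt{bd}}{\sqrt s}.
$$

Set $c=36(1+2\sqrt{d/b})/\sqrt s$. By Markov's inequality, with probability at least $11/12$, every average of at least $b/3$ true bucket averages lies in $E_c$.

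**Combining.** With probability at least $2/3$, this event holds and at most $b/3$ buckets are corrupted. Then some candidate $J^*$ contains only clean buckets, and $|J^*\cap J|\ge b/3$ for every candidate $J$. If $\Lambda>c$, Lemma 3 shows that the output is $g(\bar v)$. Finally, $c^2\lesssim\frac fn(1+d/\log q)$.

### F.2 Upper bound for $q>2^f$

Set

$$
b=\Big\lfloor\frac{fq^{1/f}}{2e}\Big\rfloor,\qquad D_0=4\sqrt f+\sqrt{(d+1)f/b},\qquad D=2(D_0+6\sqrt f).
$$

With budget $2^f$, Appendix F.1 achieves $c^2\lesssim(f+d)/n\le2$. This suffices if $b<4f$, because then $q^{1/f}<8e$. Otherwise $D^2\lesssim f+dq^{-1/f}$, so it also suffices if $D>\sqrt n/4$. We may therefore assume that $b\ge4f$ and $D\le\sqrt n/4$.

**The aggregator.** Assign each client independently to a uniform bucket in $[b]$. For $I\subseteq[b]$, let $T_I$ be the set of clients in the buckets of $I$, and put

$$
\xi_I=\mathbf 1_{T_I}-\tfrac{|I|}b\mathbf 1\in\mathbb R^n .
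$$

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\mathbf 1$ and the $p$ vectors $([u_i]_j)_{i\le n}$. The server knows $P$, and its rank is at most $d+1$.

The candidates are the sets $J\subseteq[b]$ such that $|J|\le f$ and $\|P\xi_I\|\le D_0$ for all $I\subseteq J$. The empty set always qualifies. Run Algorithm 1 with $\mathrm{lab}(J,J')=g(\bar u_S)$, where $S=[n]\setminus T_{J\cup J'}$, using label $1$ if $S$ is empty. There are at most $(eb/f)^f\le q/2$ sets of size at most $f$, so the budget and the time bound are respected.

Let $B$ be a set of $f$ clients that contains the corrupted ones. Let $J^*$ be the set of their buckets.

**The set $J^*$ is a candidate.** Condition on the buckets of the clients in $B$, and fix $I\subseteq J^*$. The coordinates of $\xi_I$ in $B$ are fixed and have absolute value at most $1$. The other coordinates are independent and centred, with variance at most $f/b$. Hence

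$$
\mathbb E\|P\xi_I\|\le\sqrt f+\sqrt{(d+1)f/b}.
$$

A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Take $t=3\sqrt f$ and a union bound over $I$. Then $J^*$ fails to be a candidate with probability at most $2^fe^{-9f/2}<1/6$.

**The directions hidden by the adversary.** Let $P'$ project onto the span of the range of $P$ and the basis vectors of $\mathbb R^n$ indexed by $B$. Then $Q=P'-P$ is a projection of rank at most $f$, and it does not depend on the buckets.

For a Bernoulli variable $Y$ with mean $\beta\in(0,1/4]$ and all real $t$, the inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), gives

$$
\mathbb Ee^{t(Y-\beta)}\le\exp\Big(\frac{(1-2\beta)t^2}{4\ln((1-\beta)/\beta)}\Big)\le\exp\Big(\frac{t^2}{4\ln(1/\beta)}\Big).
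$$

The last step uses $-\ln(1-\beta)\le2\beta\ln(1/\beta)$. For a unit vector $a$ and $|I|\le f$, Chernoff's method then yields

$$
\mathbb P[\langle a,\xi_I\rangle>3\sqrt f]\le(f/b)^{9f}.
$$

The unit sphere in the range of $Q$ has a $1/2$-net of at most $5^f$ points. A union bound over the net and over $I$ shows that $\|Q\xi_I\|\le6\sqrt f$ for all $|I|\le f$, except with probability at most $(5e(f/b)^8)^f<1/6$.

**Combining.** With probability at least $2/3$, the set $J^*$ is a candidate and the bound on $Q$ holds. Fix a candidate $J$, and put $\xi=\xi_{J^*\cup J}=\xi_{J^*}+\xi_{J\setminus J^*}$. Then $\|P'\xi\|\le D$.

The set $S=[n]\setminus T_{J^*\cup J}$ is honest. Since $\mathbf 1$ lies in the range of $P'$,

$$
n-|S|\le2fn/b+\langle\xi,\mathbf 1\rangle\le n/2+D\sqrt n\le3n/4 .
$$

For $a\in\mathbb R^p$, the vector $\omega=(\langle a,v_i-\bar v\rangle)_{i\le n}$ sums to zero. It lies in the range of $P'$, because $v_i=u_i$ outside $B$. Therefore

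$$
|S|\,\langle a,\bar v_S-\bar v\rangle=-\langle\xi,\omega\rangle\le D\sqrt{n\,a^\top\Sigma a}.
$$

So $\bar u_S=\bar v_S\in E_c$ for $c=4D/\sqrt n$. By Lemma 3, the aggregator achieves this threshold, and $c^2\lesssim(f+dq^{-1/f})/n$.

### F.3 Lower bound

**The term $f/n$.** Take a logistic head with $g(w)=2$ if $[w]_1>0$ and $g(w)=1$ otherwise. Consider two profiles in which the same $n-2f$ features are zero. The other $2f$ features all equal $e_1$ in the first profile and $-e_1$ in the second. The profiles have different labels, standardized margin $c_{2f}$, and a common corruption. Hence

$$
c^*(q)^2\ge c_{2f}^2\ge2f/n. \tag{2}
$$

**A family of hidden ellipsoids.** Take disjoint nonempty groups of clients $G_1,\dots,G_m$, with $m\le d$. Take an integer $1\le r\le m/2$ such that any $r$ groups contain at most $f$ clients in total. Clients in $G_j$ report $e_j$, and all other clients report $0$.

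For each $r$-element set $A\subseteq[m]$, fix an injection $\iota:A\to[m]\setminus A$. Define true features $\mathbf v^A$ by moving $G_j$ to $e_{\iota(j)}$ for every $j\in A$. The reports are a corruption of each $\mathbf v^A$. Let $E^A$ be the ellipsoid $E_c$ of $\mathbf v^A$.

Suppose that $w\in E^A$, and let $N(w)=\{j\in[m]:[w]_j=0\}$. Let $\varphi$ be the fraction of clients whose feature in $\mathbf v^A$ lies in $\{e_j:j\in N(w)\}$. Then

$$
A\subseteq N(w)\qquad\text{and}\qquad\varphi\le c^2(1-\varphi). \tag{3}
$$

The inclusion holds because the coordinates in $A$ vanish for every true feature. For the inequality, consider the sum of the coordinates in $N(w)$. It vanishes at $w$, while over the clients it has mean $\varphi$ and variance $\varphi(1-\varphi)$.

**Lemma 4.** *If no point belongs to $E^A$ for more than a fraction $1/(4q)$ of the sets $A$, then $c^*(q)\ge c$.*

*Proof.* There are finitely many sets $E^A$, and they are compact. So for small $\eta\in(0,1/4]$, the hypothesis also holds for their closed $2\eta$-neighbourhoods. Define the heads

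$$
\mu_0\equiv(\tfrac12+\eta)e_1+(\tfrac12-\eta)e_2,\qquad\mu_A(w)=\mu_0+\big(2\eta-\operatorname{dist}(w,E^A)\big)_+(e_2-e_1).
$$

Their coordinates are $1$-Lipschitz. Under $\mu_0$, the label is $1$ and $\Lambda=\infty$. Under $\mu_A$, the features $\mathbf v^A$ have label $2$ and $\Lambda>c$.

Suppose that an aggregator achieves threshold $c$. With $\mu_0$, it returns $1$ with probability at least $2/3$. Draw $A$ uniformly, and run the aggregator with $\mu_A$ using the same randomness. The two runs coincide unless one of the $q$ queries of the first run falls in the neighbourhood of $E^A$. This has probability at most $1/4$. So for some $A$, the aggregator returns $1$ under $\mu_A$ with probability at least $5/12>1/3$. This is a contradiction. ∎

Put $\lambda=\lceil\log_2q\rceil$ and $R=fd/(n\lambda)$. We apply Lemma 4 with two choices of groups.

**First choice.** Let

$$
r=\min\{\lambda,f\},\qquad s=\lfloor f/r\rfloor,\qquad m=\min\{d,\lfloor n/s\rfloor\},\qquad\theta=(4q)^{-1/r},
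$$

and use $m$ groups of size $s$. We claim that

$$
c^*(q)^2\ge\theta ms/(2n). \tag{4}
$$

If $r>\theta m/2$, the right side is less than $f/n$, and (2) proves the claim. Otherwise $r\le m/2$, and we take $c^2=\theta ms/(2n)$. If $w$ lies in some $E^A$, then (3) gives $(|N(w)|-r)s/n\le c^2$, so $|N(w)|\le\theta m$. Every $A'$ with $w\in E^{A'}$ is contained in $N(w)$. The fraction of such sets is at most $\theta^r=1/(4q)$. Lemma 4 proves (4).

If $q>2^f$, then $r=f$, $s=1$ and $m=d$. So (4) gives $c^*(q)^2\ge dq^{-1/f}/(8n)$. Together with (2), this settles the range $q>2^f$.

If $q\le2^f$, then $r=\lambda$, $\theta\ge1/8$ and $ms\ge\min\{ds,n/2\}\ge\frac n2\min\{R,1\}$. So (4) gives $c^*(q)^2\ge\min\{R,1\}/32$. Together with (2), this settles the case $R<96$.

**Second choice.** It remains to treat $q\le2^f$ and $R\ge96$. Partition all the clients into $m=d$ nonempty groups of size at most $2n/d$. Take

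$$
r=\lfloor fd/(2n)\rfloor\ge R\lambda/4,\qquad c^2=R/96\ge1 .
$$

Then $r\le m/2$, and any $r$ groups contain at most $f$ clients.

In $\mathbf v^A$, no feature is zero and each $e_j$ carries at most $4n/d$ clients. If $w\in E^A$, then (3) gives

$$
1-\frac{|N(w)|}d\ge\frac{1-\varphi}4\ge\frac1{4(1+c^2)}\ge\frac{12}R .
$$

The fraction of $r$-element sets contained in $N(w)$ is therefore at most $e^{-12r/R}\le e^{-3\lambda}\le1/(4q)$. Lemma 4 gives $c^*(q)^2\ge R/96$. Together with (2), this completes the proof. ∎
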